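# How to Generate Synthetic Anomalies: A Tight Trade-off Between Samples and Rounds of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier against uniformly drawn synthetic anomalies is a principled approach to unsupervised and semi-supervised anomaly detection. In high dimension, however, normal data occupy an exponentially small volume. The relevant density threshold $\rho$ is then exponentially large, and independent sampling needs order $\rho$ synthetic anomalies. Lau et al. (2025) asked for more effective generators with guarantees. We determine how many synthetic anomalies are needed when the networks trained so far may steer the generator. For networks described by $D$ bits and $r$ rounds of generation, **the minimax number is $D\rho^{1/r}$**, at fixed accuracy and up to powers of $\log\rho$. The upper bound uses only weighted binary classification and assumes nothing about the data distributions. The lower bound holds for every method that accesses the reference measure through the generator. With unrestricted feedback, $\rho$ disappears: the minimax number for excess risk $\epsilon$ is $\Theta(D/\epsilon^2)$, and the convergence rate of Lau et al. holds uniformly in $\rho$. For input-convex networks, we also give a method whose generator runs in polynomial time.

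## 1 Introduction

Anomaly detection (AD) aims to reject anomalies of types never seen in training. A standard remedy for the missing examples is to manufacture them: draw points from a reference measure, label them anomalous, and train a classifier [3, 2]. Lau et al. [1] extended this principle to semi-supervised AD, where some real anomalies are also available, and proved a convergence rate for ReLU networks.

That theory treats the density threshold $\rho$ as a constant. A detector trained at threshold $\rho$ is protected against unknown anomalies whose density is at most $\rho$ times the reference density. Realistic anomalies are far more concentrated. The NSL-KDD experiments of [1] have $d=119$ features. In that dimension, a distribution confined to 60% of the range of each feature already requires $\rho>10^{26}$. No uniform sample of practical size reaches such a region.

Practitioners respond by generating synthetic anomalies that fool the current network [5, 6]. Lau et al. [1, Appendix A] leave guarantees for such generators as an open problem. How much can a better generator achieve, and what makes it better?

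We show that **the decisive resource is the number of rounds of feedback between training and generation**. Our contributions are as follows.

- **A tight trade-off.** With $r$ rounds, the minimax number of synthetic anomalies is $D\rho^{1/r}$ up to powers of $\log\rho$ (Theorems 1 and 2). In the example above, ten rounds reduce the factor $\rho$ to less than 500.
- **A polynomial-time generator.** With $O(\log\rho/\epsilon^2)$ rounds, it suffices to average networks trained with the hinge loss. For input-convex networks, every step other than training takes polynomial time (Theorem 3).
- **No dependence on the threshold.** With unrestricted feedback, the minimax number is $\Theta(D/\epsilon^2)$, as in balanced classification. The rate of [1] then holds for all $\rho$, with $O(n)$ synthetic anomalies for $n$ real examples (Theorem 4).

## 2 Related Works

**Synthetic anomalies.** Steinwart et al. [3] reduced density level set estimation to classification against a reference measure, and Scott and Nowak [4] studied minimum volume sets. Zhou et al. [2] and Lau et al. [1] proved rates for neural networks with independent synthetic anomalies and a fixed threshold.

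**Adaptive generation.** The algorithmic idea is old. It appears in detector cascades [8], self-supervised boosting [9, 10], selective sampling of artificial outliers [7], and adversarial anomaly generation [5, 6]. The choice between fixed and adaptive generators is still studied empirically [11]. Our cascade resembles that of Viola and Jones [8]. To our knowledge, these works give no minimax bounds on the number of generated points.

In density ratio estimation, telescoping and annealing bridge two distant distributions [12, 13]. These approaches model or evaluate the intermediate densities. We need no model of any density, and we compete with the best classifier in the class.

**Learning from conditional samples.** The closest theory is the densifier of De, Diakonikolas and Servedio [14]. It combines an online learner with a sampler to enclose a small set, given uniform examples from that set. Random counterexamples also give exponential savings in realizable classification [15, 16]. Our results allow arbitrary distributions and misspecified classes, and determine the dependence on the number of rounds. Our generator is a weighted form of the conditional sampling oracle [17, 18]. Limits on parallel boosting [19] are similar in spirit to Theorem 2, but concern access to a weak learner.

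**Tools.** Theorem 3 follows the hard-core construction [20] and uses the potential of [21, 22]. Theorem 4 uses the Prod update [23] in its excess-loss form [24].

## 3 Formulating the Generation of Synthetic Anomalies

### 3.1 Background: Anomaly Detection at a Large Threshold

Let $Q$ be the normal distribution, $V$ the distribution of known anomalies, and $\mu$ the reference probability measure on $\mathcal X$. We observe $n$ independent draws from $Q$ and $n^-$ from $V$. We write $Qf=\int f\,dQ$ and $f_+=\max\{f,0\}$, and we identify sets with their indicators.

A detector is a function $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of accepting $x$ as normal. For $b\in[0,1]$ and $\rho\ge1$, its risk is

$$\mathcal R(f)=Q(1-f)+b\,Vf+\nu f,\qquad \nu:=\rho\mu. \tag{1}$$

This is the risk of [1] divided by their normal class weight $s$. In their notation, $b=(1-s)\tilde s/s$ and our $\rho$ equals $(1-s)(1-\tilde s)/s$. The case $b=0$ is unsupervised AD, and needs no known anomalies.

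The normalization matters. Rejecting everything has $\mathcal R=1$, but its unnormalized risk is below $1/\rho$. An unnormalized excess risk bound is therefore informative only once it falls below $1/\rho$.

The last term of (1) accounts for unknown anomalies. Every distribution $W$ with $dW/d\mu\le\rho$ has miss rate $Wf\le\nu f$. For a set $A$ with $\nu(A)\le1$, some such $W$ attains this bound.

Let $\mathcal H$ be a finite class containing the zero function, with $\log|\mathcal H|\le D$ and $D\ge2$. For networks stored at fixed precision, $D$ is proportional to the number of weights. For a class of detectors, put $\mathcal R_{\mathcal H}=\min_{h\in\mathcal H}\mathcal R(h)\le1$. Throughout, $0<\epsilon\le1/20$ and $0<\delta<1$, and $C$ denotes a sufficiently large absolute constant that may change between occurrences.

### 3.2 Generators and Rounds

**Definition 1.** A *generator call* $\mathrm{Gen}(w)$ takes a bounded function $w\ge0$ and returns an independent draw from

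$$P_w=\frac{w\,d\nu+\delta_\perp}{\nu w+1},$$

where $\perp$ means that no point was found. In a *round*, a method chooses any number of functions $w$ and then sees all the answers. Its choices may depend on the real data and on earlier rounds. We write $n'$ for the total number of calls, including those answered by $\perp$.

Up to rare failures, $\mathrm{Gen}(1)$ is the generator of [1]. For a set $B$, the call $\mathrm{Gen}(B)$ returns a random point that the detector $B$ accepts. It has the law of a rejection sampler that gives up with probability $1/(1+\rho)$ before each draw. For uniform $\mu$, a tall bump $w$ around a training point gives a noisy copy of that point.

We extend all functions on $\mathcal X$ by zero at $\perp$. Then

$$\nu(wf)=P_wf\,/\,P_w(\perp). \tag{2}$$

### 3.3 Two Issues without Ensembles and Feedback

The following example shows what can go wrong even when $\mu$ is uniform and the generator knows $Q$. It is proven in Appendix A.

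**Proposition 1.** *Let $\mu$ be uniform on $[0,1]^d$ and $b=0$. Let $Q$ be uniform on $S=\{x:x_1<1/(8\rho)\}$, so that $\mathcal R(S)=1/8$. In each of $r$ rounds, an arbitrary procedure adds at most $m$ synthetic anomalies outside $S$. Any number of networks are then trained on weighted subsets of the data so far. These networks can be chosen with four ReLU units and zero training error, in such a way that every detector that is a function of their decisions satisfies*

$$\mathcal R(f)\ge\min\{1,\ \tfrac12\rho\,(m+1)^{-r}\}.$$

**The first issue is that one network can accept the gaps between synthetic anomalies.** Apply the proposition with $r=1$ to the final training set. However that set was produced, a guarantee valid for every empirical risk minimizer needs $n'=\Omega(\rho)$.

**The second issue is that networks trained together can share a gap.** An ensemble is guaranteed to help only if later synthetic anomalies can respond to earlier networks.

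## 4 Proposed Method: Synthetic Anomalies with Feedback

### 4.1 Overview

We address both issues by keeping an ensemble and drawing new synthetic anomalies from the region it still accepts. We give three versions, for a prescribed, a logarithmic and an unrestricted number of rounds.

### 4.2 A Prescribed Number of Rounds

Let $\mathcal H$ consist of sets. Intersecting one classifier per round would accumulate their false alarms. We instead shrink a region $B$ by intersecting it with a *union* of classifiers. This union nearly contains the normal data accepted by the best classifier, although we cannot identify that classifier.

**The cascade.** Split the normal sample into halves, with empirical measures $\hat Q$ and $\tilde Q$. Let $\hat V$ be the empirical measure of the known anomalies. Set

$$\Lambda=D+\log\frac r\delta,\qquad k=\Big\lceil\frac r\epsilon\Big\rceil,\qquad \gamma=\frac1{10k\rho^{1/r}},\qquad m=\Big\lceil\frac{C\Lambda}{\gamma\epsilon^2}\Big\rceil.$$

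Start from $B=\mathcal X$. In each round, call $\mathrm{Gen}(B)$ $m$ times and let $\hat P$ be the empirical law of the answers.

1. **Shrink, if $\hat P(\perp)<\gamma$.** Put $U_0=\emptyset$. For $i=1,\dots,k$, choose
$$A_i\in\arg\max_{A\in\mathcal H}\Big\{\hat Q\big((A\cap B)\setminus U_{i-1}\big)-\frac{\hat P(A)}{3k\gamma}\Big\},\qquad U_i=U_{i-1}\cup A_i. \tag{3}$$
Replace $B$ by $B\cap U_k$.

2. **Otherwise, finish.** Output $\hat A\cap B$, where $\hat A\in\mathcal H$ minimizes
$$1-\tilde Q(A\cap B)+b\,\hat V(A\cap B)+\hat P(A)/\hat P(\perp). \tag{4}$$

Both (3) and (4) are weighted binary classification problems over $\mathcal H$.

**Theorem 1 (Upper bound).** *Let $Q,V,\mu$ be arbitrary and $r\ge1$. Suppose $n\ge Cr^2\Lambda/\epsilon^2$ and $n^-\ge C\Lambda/\epsilon^2$. With probability at least $1-\delta$, the cascade finishes within $r$ rounds, and*

$$\mathcal R(\hat A\cap B)\le\mathcal R_{\mathcal H}+C\epsilon,\qquad n'\le\frac{Cr^2}{\epsilon^3}\,\Lambda\,\rho^{1/r}.$$

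The proof is in Appendix B. The next theorem shows that no method does substantially better. The method may know $Q$ and $\mathcal H$, use unlimited computation, and output any detector. It accesses $\mu$ only through the generator.

**Theorem 2 (Lower bounds).** *Let $b=0$. In each case below there are a finite domain, a distribution $Q$ and a class of sets with $\log|\mathcal H|\le D$ such that every method fails as stated for some $\mu$. The Bayes classifier for that $\mu$ belongs to $\mathcal H$.*

*(a) Suppose $\rho\ge C$, $\rho^{1/r}\ge C\log^2\rho$ and $D\ge C\log^3\rho$. If the method uses $r$ rounds and*

$$n'\le\frac{D\rho^{1/r}}{C\log^5\rho},$$

*then its excess risk is at least $1/4$ with probability at least $1/6$. The members of $\mathcal H$ are ReLU networks with $O(D)$ nonzero weights.*

*(b) Let $\rho\ge1$. If the method uses any number of rounds and $n'\le D/(C\epsilon^2)$, then its excess risk is at least $2\epsilon$ with probability at least $1/6$, and at least $3\epsilon$ in expectation. If it only calls $\mathrm{Gen}(1)$, the same holds for $n'\le\rho D/(C\epsilon^2)$.*

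Fix small $\epsilon$ and $\delta$, and let $\rho\ge C$ and $D\ge C\log^3\rho$. Then **the minimax number of synthetic anomalies is $D\rho^{1/r}$ up to powers of $\log\rho$, for every $r$**. Indeed, when $\rho^{1/r}<C\log^2\rho$ the lower bound follows from (b). When $r>\log\rho$, we run the cascade with $\lceil\log\rho\rceil$ rounds.

**Proof Sketch of Theorem 2(a).** The reference measure concentrates on $r+1$ hidden affine subspaces whose sizes decrease geometrically. A random subspace has a short description, so a small network can reject it. Its points are also pairwise independent, so it meets any large set chosen without knowledge of it. Each subspace therefore answers almost all calls that would otherwise reach the smaller ones. A method uncovers one subspace per round and misses the last. Independent copies of the construction give the factor $D$. The full proof is in Appendix C.

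### 4.3 Logarithmically Many Rounds and a Polynomial-Time Generator

Now let the members of $\mathcal H$ take values in $[1-M,1]$, where $M\ge1$. Define

$$c(h)=Q(1-h)+b\,Vh_+,\qquad \mathcal L(h)=c(h)+\nu h_+ .$$

For $h=\min\{1,(1+g)/2\}$, the quantity $\mathcal L(h)$ is half the weighted hinge risk of the network $g$. For $[0,1]$-valued $h$, it equals $\mathcal R(h)$. Let $\hat c$ be the empirical version of $c$.

**The averaged ensemble.** Put $T=\lceil\log(e\rho)/\epsilon^2\rceil$, $m=\lceil C(D+\log(T/\delta))/\epsilon^2\rceil$ and $z_0\equiv-\log\rho$. In round $t=1,\dots,T$:

1. Call $\mathrm{Gen}(w_t)$ $m$ times, where $w_t=\min\{1,e^{z_{t-1}}\}$. Let $\hat P$ be the empirical law of the answers.
2. If $\hat P(\perp)<1/4$, put $h_t\equiv-1$. Otherwise let $h_t\in\mathcal H$ minimize $\hat c(h)+\hat Ph_+/\hat P(\perp)$.
3. Put $z_t=z_{t-1}+\epsilon h_t$.

The output is $\hat f=(z_T)_+/(\epsilon T)$.

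**Theorem 3.** *Let $Q,V,\mu$ be arbitrary and $n,n^-\ge CM^2(D+\log(1/\delta))/\epsilon^2$. With probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le\min_{h\in\mathcal H}\mathcal L(h)+56\epsilon .$$

*Suppose in addition that $\mu$ is uniform on $[0,1]^d$ and that every $h\in\mathcal H$ is concave and $L$-Lipschitz. Then all $n'=Tm$ calls can be simulated with $\mathrm{poly}(d,L,D,\log\rho,1/\epsilon,1/\delta)$ operations and network evaluations. The bound then holds with probability at least $1-2\delta$.*

The proof is in Appendix D. Concavity holds when $-g$ is an input-convex network [25], such as a one-hidden-layer ReLU network with nonnegative output weights. It restricts the model only, and $Q$ remains arbitrary. For these networks, AD at an exponentially large threshold reduces in polynomial time to hinge-loss training.

### 4.4 Unrestricted Feedback Removes the Threshold

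Let $\mathcal H$ consist of $[0,1]$-valued functions. Put $N=\min\{n,n^-\}$, or $N=n$ if $b=0$. Fix a step size $\eta\in[D/N,1/8]$.

**The sequential ensemble.** Let $\mathcal G=\mathcal H\cup\{-1\}$, where $-1$ is the constant function, and let $\pi_1$ be uniform on $\mathcal G$. At step $t$, put

$$\bar g_t=\sum_g\pi_t(g)\,g,\qquad f_t=(\bar g_t)_+,\qquad B_t=\{\bar g_t>0\},$$

and call $\mathrm{Gen}(B_t)$ once.

- If the answer is a point $Y$, the step is *synthetic*. Put $\ell_t(g)=g(Y)$.
- If the answer is $\perp$, the step is *real*. Take an unused normal point $X$ and an unused known anomaly $X^-$. Put $\ell_t(g)=1-g(X)+b\,g_+(X^-)$.

In both cases update

$$\pi_{t+1}(g)=\pi_t(g)\big(1+\eta\,\xi_t(g)\big),\qquad \xi_t(g)=\sum_{g'}\pi_t(g')\ell_t(g')-\ell_t(g).$$

Stop after $N$ real steps. Output the average $\hat f$ of $f_t$ over those steps.

To state a fast rate, let $\bar P=Q+bV+\nu$ and let $f_P=d(Q-bV-\nu)/d\bar P$ be the regression function. Let $f_c=\mathbf 1\{f_P>0\}$ be the Bayes classifier, and put $\mathcal E(f)=\mathcal R(f)-\mathcal R(f_c)$. In our normalization, the Tsybakov noise condition reads

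$$\bar P(|f_P|\le\tau)\le c_0\tau^q\qquad\text{for }0<\tau\le1/2. \tag{5}$$

This condition hides no dependence on $\rho$, because $Q\le\bar P\le4Q$ on $\{|f_P|\le1/2\}$.

**Theorem 4.** *For all $Q,V,\mu$ and all $\rho\ge1$, the sequential ensemble makes at most $11N$ calls. Moreover:*

*(a) $\ \mathrm E\,\mathcal R(\hat f)\le\mathcal R_{\mathcal H}+2D/(\eta N)+44\eta$.*

*(b) Under (5), $\ \mathrm E\,\mathcal E(\hat f)\le3\min_{h\in\mathcal H}\mathcal E(h)+4D/(\eta N)+2c_0(4\eta)^{q+1}$.*

The proof is in Appendix E. For $N\ge64D$ and $\eta=\sqrt{D/N}$, part (a) gives excess risk at most $46\sqrt{D/N}$. Together with Theorem 2(b), this shows that **the minimax number of synthetic anomalies for expected excess risk $\epsilon$ is $\Theta(D/\epsilon^2)$, whatever the threshold**.

**Remark 1 (The rate of [1], uniformly in $\rho$).** Suppose (5) holds and $f_P$ lies in a fixed $\alpha$-Hölder ball on $[0,1]^d$. By [28, Theorem 5 and Lemma 5], this ball is uniformly approximated within $\tau$ by a finite set of ReLU networks $g$ with log-cardinality $\tau^{-d/\alpha}\,\mathrm{polylog}(1/\tau)$. Let $\mathcal H$ consist of zero and the functions $\frac12+\frac g{2\tau}$, clipped to $[0,1]$. One of them equals $f_c$ wherever $|f_P|\ge2\tau$, so it has $\mathcal E(h)\le c_0(2\tau)^{q+1}$. For large $N$, take $\eta=\tau=N^{-\alpha/(d+\alpha(q+2))}$ in (b). This gives

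$$\mathrm E\,\mathcal E(\hat f)\le N^{-\frac{\alpha(q+1)}{d+\alpha(q+2)}}\,\mathrm{polylog}(N),$$

with constants independent of $\rho$ and $\mu$.

## 5 Discussion

**What the bounds recommend.** In the worst case, one round needs order $\rho$ synthetic anomalies up to logarithms, even if its generator is tailored to the normal distribution. A second round replaces $\rho$ by $\sqrt\rho$. Proposition 1 also gives a reason to keep the earlier networks rather than only the last one.

**Limitations and Extensions.** Our minimax bounds count generator calls, not running time. Sampling from the region accepted by a general network is computationally hard, and we prove a polynomial-time generator only in the setting of Theorem 3. Theorems 1 and 3 assume exact empirical risk minimization, as [1] does. Theorem 4 maintains weights over the whole class.

Theorem 2 uses a worst-case reference measure. Some restriction is unavoidable, since a method that knows $\mu$ and has unlimited computation can evaluate $\mu(h)$ without synthetic anomalies. For uniform $\mu$, Proposition 1 gives the same exponent for ensembles of empirical risk minimizers. We have not determined the optimal dependence on $\epsilon$ for a fixed $r\ge2$, and we report no experiments.

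## 6 Conclusion

At the thresholds relevant in high dimension, the cost of synthetic anomalies is governed by feedback. With $r$ rounds, the minimax number scales as $\rho^{1/r}$. With unrestricted feedback, semi-supervised AD needs only as many examples as balanced classification. A natural next step is to find provably efficient generators beyond input-convex networks.

# Appendix

## A Proof of Proposition 1

Let $I_0=(1/2,1)$. The first coordinates of the points added in round $j$ cut $I_{j-1}$ into at most $m+1$ open intervals. Let $I_j$ be a longest one, so $|I_j|\ge\frac12(m+1)^{-j}$.

Answer every training problem of round $j$ with the set $S\cup\{x:x_1\in I_j\}$. It has zero training error. It is the positivity set of $(1/(8\rho)-x_1)_+$ plus a hat function on $I_j$, which takes four ReLU units in total.

All these networks accept $S\cup\{x:x_1\in I_r\}$. A function of their decisions therefore takes a constant value $a\in[0,1]$ on that set. Its risk is at least $1-a+a\rho|I_r|\ge\min\{1,\rho|I_r|\}$. ∎

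## B Proof of Theorem 1

Let $A^*\in\mathcal H$ attain $\mathcal R_{\mathcal H}$, so that $\nu(A^*)\le1$. In a given round, write $P=P_B$.

**Step 1: Concentration.** Conditionally on the past, Bernstein's inequality shows that

$$|\hat P(E)-P(E)|\le\epsilon\,(P(E)+\gamma) \tag{6}$$

fails for a fixed set $E$ with probability at most $2e^{-m\epsilon^2\gamma/3}$. With probability at least $1-\delta/3$, it therefore holds for $E=\{\perp\}$ and all $E\in\mathcal H$, in each of the first $r$ rounds. We assume this event.

**Step 2: A shrinking round.** Here $\hat P(\perp)<\gamma$, so (6) gives $P(\perp)\le2\gamma$. In particular $\nu(B)\ge1$. By (2), $P(A^*)\le P(\perp)\le2\gamma$, and hence $\hat P(A^*)\le3\gamma$.

Let $G_i$ be the maximum in (3). It is nonnegative because $\emptyset\in\mathcal H$. The sets $A_i\setminus U_{i-1}$ are disjoint, so

$$\sum_{i=1}^kG_i+\frac1{3k\gamma}\sum_{i=1}^k\hat P(A_i)\le1. \tag{7}$$

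Some $G_i$ is thus at most $1/k$. Using $A^*$ as a competitor at that step gives

$$\hat Q\big((A^*\cap B)\setminus U_k\big)\le\frac1k+\frac{\hat P(A^*)}{3k\gamma}\le\frac2k. \tag{8}$$

By (6) and (7), $P(U_k)\le(3k\gamma+\epsilon k\gamma)/(1-\epsilon)\le5k\gamma$. Therefore

$$\nu(B\cap U_k)\le5k\gamma\,(1+\nu(B))\le10k\gamma\,\nu(B)=\rho^{-1/r}\nu(B).$$

**Step 3: Termination.** Initially $\nu(B)=\rho$. If the first $r-1$ rounds all shrink, then $\nu(B)\le\rho^{1/r}$ in round $r$. Hence $P(\perp)\ge1/(2\rho^{1/r})>2\gamma$, and by Step 2 this round cannot shrink. The cascade thus finishes with $n'\le rm$, which is the stated bound.

**Step 4: The final region retains $A^*$.** Summing (8) over rounds gives $\hat Q(A^*\setminus B)\le2r/k\le2\epsilon$. The final $B$ belongs to a fixed family of at most $r|\mathcal H|^{kr}$ sets.

Consider a fixed member with $Q(A^*\setminus B)>4\epsilon$. By the Chernoff bound, it has $\hat Q(A^*\setminus B)\le2\epsilon$ with probability at most $e^{-\lfloor n/2\rfloor\epsilon/2}$. Since $n\ge Cr^2\Lambda/\epsilon^2$, a union bound gives $Q(A^*\setminus B)\le4\epsilon$, except with probability $\delta/3$. Consequently

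$$\mathcal R(A^*\cap B)\le\mathcal R_{\mathcal H}+4\epsilon. \tag{9}$$

**Step 5: The finishing round.** Here (6) gives $p:=P(\perp)\ge\gamma/2$. Fix $A\in\mathcal H$ and put $y=\nu(A\cap B)=P(A)/p$. By (6),

$$|\hat P(A)/p-y|\le\epsilon(y+2),\qquad |\hat P(\perp)/p-1|\le3\epsilon.$$

It follows that $|\hat P(A)/\hat P(\perp)-y|\le5\epsilon(y+1)$.

The set $B$ is independent of $\tilde Q$ and $\hat V$. By Hoeffding's inequality, except with probability $\delta/3$, both empirical measures are accurate to $\epsilon$ on every set $A\cap B$ with $A\in\mathcal H$. The objective (4) then differs from $\mathcal R(A\cap B)$ by at most $5\epsilon\,\mathcal R(A\cap B)+7\epsilon$. Comparing $\hat A$ with $A^*$ and using (9),

$$(1-5\epsilon)\,\mathcal R(\hat A\cap B)\le(1+5\epsilon)(\mathcal R_{\mathcal H}+4\epsilon)+14\epsilon.$$

Since $\mathcal R_{\mathcal H}\le1$ and $\epsilon\le1/20$, the theorem follows. ∎

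## C Proof of Theorem 2

In both parts we draw $\mu$ at random. A lower bound on the average failure probability, or on the average excess risk, then holds for some fixed $\mu$. The normal sample carries no information about $\mu$, so we treat it as part of the method's internal randomness.

### C.1 Proof of Part (a)

**Step 1: The construction.** Let $\kappa$ be the largest power of two with $4\kappa^r\le\rho$. Then $\kappa\ge\rho^{1/r}/8\ge2$ and $r\le\log_2\rho$. Put

$$d=r\log_2\kappa+4,\qquad k=\Big\lfloor\frac D{2(r+1)d(d+1)}\Big\rfloor\ge1,\qquad s_j=\kappa^{r+1-j}\quad(1\le j\le r+1).$$

Let $S=\sum_js_j\le2\kappa^r$. The domain is $\{1,\dots,k\}\times\mathbb F_2^d$, and $Q$ is uniform on it. We call $\{i\}\times\mathbb F_2^d$ *block* $i$, and write $Q_i$ for the uniform law on that block.

Independently for each block $i$ and each *level* $j\le r+1$, draw a uniform vector $a\in\mathbb F_2^d$ and a uniform $d\times\log_2s_j$ matrix $G$ over $\mathbb F_2$. This level has $s_j$ *elements*, located at $(i,a+Gu)$ for $u\in\mathbb F_2^{\log_2s_j}$. We count elements with multiplicity. The locations within a level have law $Q_i$ and are pairwise independent. Level $r+1$ has a single element, whose location we call $x_i$.

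Define $\mu=\nu/\rho$ by

$$\nu=\tfrac18Q+\omega\sum_{\text{elements}}\delta_{\text{location}},\qquad \omega=\frac{\rho-1/8}{kS}\ge\frac1k.$$

The Bayes classifier $A^*$ accepts exactly the points that carry no element. Its risk is at most $S2^{-d}+1/8\le1/4$.

Let $\mathcal H$ consist of $\emptyset$ and all possible sets $A^*$. Each is specified by at most $k(r+1)d(d+1)$ bits, so $\log|\mathcal H|\le D$. Membership in an affine subspace can be tested with $O(d^2)$ Boolean gates. Each gate, and each test of the block index, takes $O(1)$ ReLU units. Thus $A^*$ is a ReLU network with $O(krd^2)=O(D)$ nonzero weights.

**Step 2: A coupling.** We realize $\mathrm{Gen}(w)$ as a race of independent exponential clocks, drawn afresh for each call:

- each element, at location $x$, has a clock of rate $\omega w(x)$;
- each point $x$ of the domain has a further clock of rate $Q(\{x\})w(x)/8$;
- the symbol $\perp$ has a clock of rate one.

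The earliest clock determines the answer. Fix an order of the calls within each round.

For each block $i$, define *run $i$* using the same clocks and internal randomness as the true run, with one change. In round $j$, the elements of block $i$ at levels $j+1,\dots,r+1$ are removed from the race. In run $i$, the calls of round $j$ are then independent of levels $j,\dots,r+1$ of block $i$. The output $f^{(i)}$ is independent of $x_i$.

Consider a call in round $j$ of run $i$. It is a *hit* if an element of block $i$ at level $j$ wins. It is a *leak* if a removed element would have beaten the winner. Run $i$ agrees with the true run until its first leak.

**Step 3: A leak is unlikely to precede many hits.** We claim that for $K\ge1$ and any integer $L\ge1$,

$$\Pr\big(\text{round }j\text{ of run }i\text{ has a leak preceded by fewer than }L\text{ hits}\big)\le\frac2K+\frac{4L}\kappa\big(K+\log(1+\rho)\big). \tag{10}$$

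Condition on all randomness except the locations and clocks of levels $j,\dots,r+1$ of block $i$. This fixes the calls of round $j$ and the clocks of all other competitors.

The *mark* of one of the remaining elements is its location together with its clocks in round $j$. All marks have a common law $\Pi$. The $s=s_j$ marks of level $j$ are pairwise independent. There are at most $2s/\kappa$ removed elements, and their marks are independent of level $j$.

Let $Z$ count the marks of level $j$ in a set $E$. Then $\mathrm EZ=s\Pi(E)$ and $\mathrm EZ^2\le\mathrm EZ+(\mathrm EZ)^2$. The second moment inequality gives

$$\Pr(Z=0)\le\frac1{1+s\Pi(E)}. \tag{11}$$

We first bound the probability that a single call leaks. Let $F$ be the distribution function of an element's clock for that call under $\Pi$. It is continuous on $[0,\infty)$. A removed element causes a leak only if its clock is finite and precedes all clocks of level $j$. By (11), this has probability at most

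$$\int_{[0,\infty)}\frac{dF}{1+sF}\le\frac{\log(1+s)}s.$$

A union bound shows that a single call leaks with probability at most $2\log(1+\rho)/\kappa$.

Next we group the calls. For call $l$, let $E_l$ be the set of marks that beat all the fixed competitors. The call is a hit exactly when $E_l$ contains a mark of level $j$. It can leak only if $E_l$ contains a removed mark.

Divide the calls into consecutive groups, closing a group as soon as the union of its sets $E_l$ has $\Pi$-measure at least $K/s$. The last group may stay open. This division is fixed by our conditioning, and it has two properties.

- By (11), a closed group contains no hit with probability at most $1/K$.
- Any group contains a leak with probability at most $2(K+\log(1+\rho))/\kappa$. Indeed, the sets of all its calls but the last have a union of measure less than $K/s$, which contributes at most $2K/\kappa$. The last call was bounded above.

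The probability of a leak in the first $2L$ groups is therefore at most the second term of (10). If there are further groups, the first $2L$ are all closed. By Markov's inequality, at least $L$ of them contain a hit, except with probability $2/K$. This proves (10).

**Step 4: Most blocks keep their last level hidden.** Choose

$$K=64r,\qquad L=\Big\lfloor\frac\kappa{128\,r\,(K+\log(1+\rho))}\Big\rfloor.$$

The hypothesis $\rho^{1/r}\ge C\log^2\rho$ ensures $L\ge1$. The sum of (10) over the $r$ rounds is at most $1/16$.

Let $f$ be the true output, and suppose $f\ne f^{(i)}$. Then run $i$ has a first leak. Either one of the events in (10) occurs, or the true run receives at least $L$ answers in block $i$. The latter holds for at most $n'/L$ blocks.

Since $k$ is at least of order $D/\log^3\rho$, and $L$ is at least of order $\rho^{1/r}/\log^2\rho$, the hypothesis on $n'$ gives $n'\le kL/16$. Hence

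$$\frac1k\sum_{i=1}^k\Pr\big(f\ne f^{(i)}\big)\le\frac1{16}+\frac{n'}{kL}\le\frac18. \tag{12}$$

**Step 5: The risk.** Since $\omega\ge1/k$,

$$\mathcal R(f)\ge\Xi:=1+\frac1k\sum_{i=1}^k\big(f(x_i)-Q_if\big),\qquad 0\le\Xi\le2.$$

By independence, $\mathrm E[f^{(i)}(x_i)-Q_if^{(i)}]=0$. Each summand lies in $[-1,1]$, so (12) gives $\mathrm E\,\Xi\ge3/4$. It follows that $\Pr(\Xi\ge1/2)\ge1/6$. As $\mathcal R(A^*)\le1/4$, part (a) follows. ∎

### C.2 Proof of Part (b)

We use Assouad's method. Let $k=\lfloor D\rfloor$ and $\theta=8\epsilon\le1/2$. The domain consists of a point $0$ and the points $(i,y)$ with $1\le i\le k$ and $y=\pm1$. Let $Q$ be uniform on the latter $2k$ points. For uniform $\sigma\in\{\pm1\}^k$, put

$$\nu(i,y)=\frac{1-\theta y\sigma_i}{2k},\qquad \nu(0)=\rho-1.$$

The Bayes classifier accepts the points $(i,\sigma_i)$. Let $\mathcal H$ consist of these $2^k$ sets and $\emptyset$. The excess risk of $f$ is at least $\theta\bar e$, where

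$$\bar e=\frac1k\sum_ie_i,\qquad e_i=\tfrac12\big(1-f(i,\sigma_i)+f(i,-\sigma_i)\big)\in[0,1].$$

Flipping $\sigma_i$ multiplies the masses of $(i,\pm1)$ by factors $\lambda=\big(\frac{1+\theta}{1-\theta}\big)^{\pm1}$. Put $\lambda=1$ elsewhere, including at $\perp$. For any call with law $P$, the law after the flip is $P'=\lambda\,dP/P\lambda$. Hence

$$\mathrm{KL}(P\|P')=\log P\lambda-P\log\lambda\le P(\lambda-1-\log\lambda)\le6\theta^2\,P(\{(i,\pm1)\}).$$

The last step uses $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda=4\theta^2/(1-\theta^2)$ on the two affected points.

By the chain rule, the divergences between whole transcripts, summed over the $k$ flips, are at most $6\theta^2n'$. If only $\mathrm{Gen}(1)$ is called, the sum is at most $6\theta^2n'/\rho$. In either case, Pinsker's inequality and the hypothesis on $n'$ bound the average total variation distance by $1/4$.

For fixed $f$, flipping $\sigma_i$ replaces $e_i$ by $1-e_i$. Therefore $\mathrm E\bar e\ge3/8$, and so $\Pr(\bar e\ge1/4)\ge1/6$. Multiplying by $\theta$ gives both claims. ∎

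## D Proof of Theorem 3

Write $\mathcal L^*=\min_{\mathcal H}\mathcal L\ge0$. By Hoeffding's inequality, the following holds with probability at least $1-\delta$. First, $|\hat c-c|\le\epsilon$ on $\mathcal H$. Second, in every round, $\hat P(\perp)$ and all $\hat Ph_+$ are within $\epsilon$ of their conditional means. We assume this event.

Let $\varphi(z)=e^z$ for $z\le0$ and $\varphi(z)=1+z$ for $z>0$. Then $\varphi(z)\ge z_+$ and $w_t=\varphi'(z_{t-1})$. Moreover, $\log\varphi'$ is 1-Lipschitz. Put $\Gamma_t=\nu\,\varphi(z_t)$, so that $\Gamma_0=1$. We claim that in every round,

$$c(h_t)+\frac{\Gamma_t-\Gamma_{t-1}}\epsilon\le\mathcal L^*+55\epsilon. \tag{13}$$

Suppose first that $\hat P(\perp)<1/4$. Then $P_{w_t}(\perp)<3/10$, so $\nu w_t>7/3$. Since $c(-1)=2$, the left side of (13) is at most $2-e^{-\epsilon}\nu w_t<0$.

Otherwise $P_{w_t}(\perp)\ge1/5$, so $\nu w_t\le4$. By (2), the ratio $\hat Ph_+/\hat P(\perp)$ is within $24\epsilon$ of $\nu(w_th_+)$ for every $h\in\mathcal H$. Since $w_t\le1$, the choice of $h_t$ gives

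$$c(h_t)+\nu\big(w_t(h_t)_+\big)\le\mathcal L^*+50\epsilon.$$

Also,

$$\frac{\Gamma_t-\Gamma_{t-1}}\epsilon\le e^\epsilon\,\nu\big(w_t(h_t)_+\big)\le\nu\big(w_t(h_t)_+\big)+5\epsilon.$$

This proves (13).

The output is $\hat f=\big(\frac1T\sum_th_t-\frac{\log\rho}{\epsilon T}\big)_+$, which takes values in $[0,1]$. Convexity of the positive part and the bound $\varphi(z)\ge z_+$ give

$$c(\hat f)\le\frac1T\sum_tc(h_t)+\frac{\log\rho}{\epsilon T},\qquad \nu\hat f\le\frac{\Gamma_T}{\epsilon T}.$$

Averaging (13) now yields

$$\mathcal R(\hat f)\le\mathcal L^*+55\epsilon+\frac{1+\log\rho}{\epsilon T}\le\math L^*+56\epsilon.$$

For the second assertion, we use the following result [26, 27]. Suppose $\log w$ is concave and $L'$-Lipschitz on $[0,1]^d$, and let $0<\zeta<1$. With $\mathrm{poly}(d,L',1/\zeta)$ operations and evaluations of $w$, one can sample from the density proportional to $w$ within total variation distance $\zeta$. At the same cost, one can estimate $\int w$ within a factor $1\pm\zeta$ with probability at least $1-\zeta$.

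Here $\log w_t=\min\{0,z_{t-1}\}$ is concave and $\epsilon TL$-Lipschitz. Estimating $\nu w_t$ and then sampling therefore simulates $\mathrm{Gen}(w_t)$ within total variation distance $3\zeta$. Taking $\zeta=\delta/(3Tm)$ couples the simulated and exact runs, except with probability $\delta$. ∎

## E Proof of Theorem 4

**Step 1: A pathwise inequality.** The losses lie in $[-1,1]$ at synthetic steps and in $[0,2]$ at real steps, so $|\xi_t|\le2$. Since $\sum_g\pi_t(g)\xi_t(g)=0$, each $\pi_t$ is a probability vector.

We have $\pi_{T+1}(g)/\pi_1(g)\le|\mathcal G|\le e^{2D}$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Thus, for every $g\in\mathcal G$ and every time $T$,

$$\sum_{t\le T}\big(\xi_t(g)-\eta\,\xi_t(g)^2\big)\le\frac{2D}\eta. \tag{14}$$

**Step 2: The number of calls.** Apply (14) to $g=-1$. At a synthetic step, $\xi_t(-1)=\bar g_t(Y)+1\in[1,2]$ because $Y\in B_t$, so the summand is at least $1/2$. At a real step, the summand is at least $-3$. Since $2D/\eta\le2N$, there are at most $10N$ synthetic steps. The stopping time $T$ therefore satisfies $T\le11N$.

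**Step 3: The expected gain.** Let $\mathrm E_t$ denote expectation given the past, and let $p_t=1/(1+\nu(B_t))$ be the probability that step $t$ is real. For bounded $Z_t$ determined by the past,

$$\mathrm E\sum_{t\le T}p_tZ_t=\mathrm E\sum_{t\le T,\ t\text{ real}}Z_t. \tag{15}$$

Put $\Delta_t=\sum_g\pi_t(g)c(g)-c(f_t)$. It is nonnegative because

$$\bar g_t\le f_t\le\sum_g\pi_t(g)\,g_+. \tag{16}$$

Fix $h\in\mathcal H$. Since $\bar g_t\mathbf 1_{B_t}=f_t$ and $h\ge0$,

$$\mathrm E_t\,\xi_t(h)=p_t\big[\Delta_t+c(f_t)-c(h)+\nu f_t-\nu(h\mathbf 1_{B_t})\big]\ge p_t\big[\Delta_t+\mathcal R(f_t)-\mathcal R(h)\big]. \tag{17}$$

Take expectations in (14), and apply (17) and (15). There are exactly $N$ real steps and $\mathcal R$ is affine, so

$$N\big(\mathrm E\,\mathcal R(\hat f)-\mathcal R(h)\big)\le\frac{2D}\eta+44\eta N.$$

This is part (a).

**Step 4: The second-order term under (5).** At a synthetic step, $\xi_t(h)=(f_t-h)(Y)$. At a real step,

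$$\xi_t(h)=\Big[\sum_g\pi_t(g)\ell_t(g)-\ell_t(f_t)\Big]+\big[\ell_t(f_t)-\ell_t(h)\big].$$

By (16), the first bracket is nonnegative, and its mean is $\Delta_t$. The second has absolute value at most $|f_t-h|(X)+b\,|f_t-h|(X^-)$. Hence

$$\mathrm E_t\,\xi_t(h)^2\le2\,\mathrm E_t|\xi_t(h)|\le2p_t\big[\Delta_t+\bar P|f_t-h|\big]. \tag{18}$$

Every detector satisfies $\mathcal E(f)=\int|f-f_c|\,|f_P|\,d\bar P$. Applying (5) with $\tau=4\eta$ gives

$$\bar P|f-f_c|\le\frac{\mathcal E(f)}{4\eta}+c_0(4\eta)^q.$$

Use this for both $f_t$ and $h$ in (18), and combine with (17). We obtain

$$\mathrm E_t\big[\xi_t(h)-\eta\,\xi_t(h)^2\big]\ge p_t\Big[\tfrac12\mathcal E(f_t)-\tfrac32\mathcal E(h)-c_0(4\eta)^{q+1}\Big].$$

Summing over $t$ and applying (14) and (15) proves part (b). ∎
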